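# Neuron Simulation with Fuzzy Rules: A Dichotomy for Piecewise Holonomic Membership Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fuzzy logic systems and neural networks approximate the same functions, but this does not say how many rules are needed to do the work of one neuron. We decide whether this number is polynomial or exponential, for uniform approximation on $[-1,1]^r$ with no bound on the parameters of the rules. The result covers every nonconstant membership function made of finitely many monotone analytic pieces, each of which solves a linear differential equation with polynomial coefficients. If all pieces solve Fuchsian equations (triangles, trapezoids, splines, bells with a fixed rational exponent), a Lipschitz sigmoidal neuron with unit weights costs $\exp(\Theta(r))$ product rules at any fixed error below $1/2$. In all other cases (Gaussians, raised cosines) the cost of a Lipschitz sigmoidal neuron is polynomial in $r$, its weights and the inverse error.

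The same dividing line holds for normalized and Takagi–Sugeno systems, where the lower bound is proved for a neuron with weights $r^2$. Under minimum inference the lower bounds hold for all unimodal membership functions. As an application we give a hybrid network with two nodes and a signed piecewise linear transfer function. To replace it takes exponentially many nodes, both in a single hidden layer neural network with arbitrary activations and in an unnormalized fuzzy network with a Fuchsian membership function.

**Keywords:** neural networks, fuzzy logic systems, rule explosion, lower bounds, Fuchsian equations

## 1 Introduction

Anyone who builds a nonlinear model has to choose its elementary units. A neural network (NN) uses functions of one weighted sum of the inputs. A fuzzy logic system (FLS) uses rules, which combine one membership value for each input. Both families are dense in the continuous functions (Hornik et al., 1989; Wang, 1994). A reason to prefer one of them, or to mix them, must therefore come from the number of units they require.

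Wegmann (2000) posed this comparative problem and proposed hybrid networks with units of both kinds. His argument compares the metric entropies of classes with bounded weights. Such a comparison concerns the size of the classes. It does not exhibit a function on which a hybrid saves units, and it leaves the underlying question open: can fuzzy rules take over the work of a neuron at a moderate price?

The literature on functional equivalence gives partial answers. Buckley et al. (1993) show that the two kinds of system approximate each other. Jang and Sun (1993) identify Gaussian systems with radial basis networks, and Benítez et al. (1997) translate neurons into rules by means of a special connective; see Wu et al. (2019) for a survey. On the negative side, rule explosion is usually derived by counting a complete grid of rules (e.g. Yong et al., 2026), which gives no lower bound when rules may be placed freely. The effect of the shape of the membership function has been studied experimentally (Mitaim and Kosko, 2001). We know of no earlier superpolynomial lower bound for a single neuron with freely placed rules and unrestricted coefficients.

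Two natural routes to such a bound are closed. Tensor rank does not help, because $e^{w\cdot x}$ is a product, so that neurons are close to short sums of products of *arbitrary* factors (compare Beylkin and Mohlenkamp, 2002). Boolean lower bounds do not help either: on $\{-1,1\}^r$, any function of $x_1+\dots+x_r$ is a combination of $r+1$ triangular rules. The answer has to depend on the shape of the membership function.

We show that it depends on a classical property of the differential equations of that shape. For the piecewise holonomic shapes of Definition 4, a Lipschitz sigmoid $\Psi$ and a fixed uniform error below $1/2$ on $[-1,1]^r$, the numbers of rules are as follows.

| Inference and shape | Unnormalized, target $\Psi(\sum x_i)$ | Normalized, target $\Psi(r^2\sum x_i)$ |
|---|---|---|
| Product, all pieces Fuchsian | $e^{\Theta(r)}$ | at least $e^{cr}$ |
| Product, some piece not Fuchsian | polynomial | polynomial |
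| Minimum, any unimodal shapes | at least $e^{cr}$ | at least $e^{cr}$ |

The dividing line is neither smoothness nor compact support. The analytic bell $1/(1+t^2)$ lies on the exponential side, and the compactly supported raised cosine lies on the polynomial side. The polynomial constructions use very large coefficients. The lower bounds hold however large the coefficients are.

The opposite direction, in which neurons approximate products, is better understood (Venturi et al., 2022; Zhu and Ren, 2027). Zhu and Ren are also the closest predecessors in method. They map ridge functions to matrices of low rank, bound a trace by the rank, and expand over subsets of variables. Rank arguments of this kind go back at least to Nisan and Wigderson (1997). The new steps here are to obtain a rank defect from Fuchs' condition, to turn a defect of one into a bound at constant error that survives normalization, and to show that every irregular singularity yields an efficient simulation.

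Section 2 fixes the models. Section 3 treats the polynomial case and Section 4 the exponential case. Section 5 covers normalization and minimum inference, Section 6 applies the results to hybrid networks, and Section 7 concludes.

## 2 Neural Networks and Fuzzy Logic Systems

All approximation is uniform on $[-1,1]^r$. We write $S$ for the sum of the input variables and $E$ for the mean over the cube. The positive constants $c,C$ may change from line to line. They never depend on the dimension, on the number of rules or on the parameters of the rules.

### 2.1 The Network Types

**Definition 1** *A* sigmoid *is a Lipschitz function $\Psi:\mathbb R\to\mathbb R$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. A* neuron *is a function $\Psi(w\cdot x+w_0)$. An* NN *with $q$ nodes is a sum $\sum_{j\le q}g_j(w_j\cdot x)$ with arbitrary locally bounded Borel functions $g_j$.*

**Definition 2** *A* product rule *with shape $\mu:\mathbb R\to[0,1]$ is a function $F(x)=\prod_{i\le r}\mu(a_ix_i+b_i)$ with real $a_i,b_i$. A* fuzzy network (FN) *with $q$ rules is a sum $\sum_{j\le q}\beta_jF_j$ with real $\beta_j$. A* normalized system *with $q$ rules is a quotient*

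$$\frac{\sum_{j\le q}\beta_j(x)\,\gamma_jF_j(x)}{\sum_{j\le q}\gamma_jF_j(x)},$$

*where the $\beta_j$ are affine, $\gamma_j\ge0$, and the denominator is positive on the cube.*

The FN is the model of Wegmann (2000). Normalized systems include the center average defuzzifier and the first order systems of Takagi and Sugeno (1985).

### 2.2 Membership Functions

An *operator* will mean $L=\sum_{k=0}^m p_k(z)\partial^k$ with $m\ge1$, complex polynomials $p_k$ and $p_m\neq0$. A function annihilated by an operator is called *holonomic*.

**Definition 3** *The operator $L$ is* Fuchsian *if there are a finite nonempty set $\Sigma\subset\mathbb C$ and a constant $C$ such that*

$$|p_{m-k}(z)|\le C\,|p_m(z)|\,\operatorname{dist}(z,\Sigma)^{-k}\qquad(z\in\mathbb C\setminus\Sigma,\ 1\le k\le m).\tag{2.1}$$

Thus $p_{m-k}/p_m$ has poles of order at most $k$ and is $O(z^{-k})$ at infinity. This is Fuchs' criterion for all singular points on the Riemann sphere to be regular.

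**Definition 4** *A nonconstant shape $\mu:\mathbb R\to[0,1]$ is* admissible *if finitely many breakpoints divide $\mathbb R$ into open intervals on each of which $\mu$ is monotone, real analytic and holonomic, and if at each breakpoint $\mu$ equals one of its one-sided limits. It is* Fuchsian *if every piece is annihilated by some Fuchsian operator, and* irregular *otherwise.*

**Example 5** Algebraic functions solve Fuchsian equations. Hence crisp intervals, triangles, trapezoids, the spline shapes of type S, Z and Π, and the bells $1/(1+|t|^p)$ with rational $p>0$ are Fuchsian. So are $\frac12+\frac1\pi\arctan t$ and $(1-|t|)_+^p$ for every real $p>0$.

Solutions of Fuchsian equations grow at most like a power in sectors at each singular point. Hence the following shapes are irregular: $e^{-t^2}$, $e^{-|t|}$, the normal distribution function, the raised cosine $\frac12(1+\cos t)1_{|t|\le\pi}$, and the bump $e^{-1/(1-t^2)}1_{|t|<1}$.

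The logistic function is not holonomic. It will be treated directly in Theorem 8.

## 3 Fuzzy Networks with Irregular Membership Functions

### 3.1 Equations Inherited by the Exponential

Call a polynomial $G(Y_0,Y_1,\dots)$ with constant coefficients a *form of type $(r,j)$* if it is a linear combination of monomials $Y_{k_1}\cdots Y_{k_r}$ with $k_1+\dots+k_r=j$. Write $G[y]=G(y,y',y'',\dots)$. Note that $G[e^t]=0$ exactly when $G(1,1,\dots)=0$.

We use two standard facts from van der Put and Singer (2003, Chapters 1 and 3).

(i) The Picard–Vessiot field of an operator over $\mathbb C(z)$ is unique up to differential isomorphism. A subspace of solutions that is stable under the differential Galois group is the solution space of an operator over $\mathbb C(z)$.

(ii) Let $u=z-s$ be the local parameter at $s\in\mathbb C$, or $u=1/z$ at $s=\infty$. Every operator has a full set of solutions in a differential domain $\bigoplus_\theta e^{\theta}R_0$ whose fraction field has constants $\mathbb C$. Here $\theta$ runs over the finite linear combinations of negative rational powers of $u$, and $R_0$ is generated over $\mathbb C((u))$ by $\log u$ and the powers $u^\alpha$, $\alpha\in\mathbb C$. If $s$ is an irregular singular point, some solution lies outside $R_0$.

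**Lemma 6** *Let $y$ be analytic and holonomic on an interval, and annihilated by no Fuchsian operator. If $G$ is a form of type $(r,j)$ with $G[y]=0$, then $G(1,1,\dots)=0$.*

**Proof.** Let $L$ be an operator of least order with $Ly=0$. It has an irregular singular point $s$. By (i) and minimality, the Galois conjugates of $y$ span the solution space of $L$.

The formal solutions at $s$ generate a Picard–Vessiot field of $L$, and so do the analytic solutions at an ordinary point of the interval. Under an isomorphism between these fields, some conjugate of $y$ is therefore sent to a finite sum $\hat y=\sum_\theta e^\theta f_\theta$ that is not in $R_0$. Differential isomorphisms preserve the equation, so $G[\hat y]=0$.

The convex hull of $\{\theta:f_\theta\ne0\}$ has an extreme point $\theta\neq0$. A sum of $r$ members of this set equals $r\theta$ only if each of them is $\theta$. With $f=f_\theta$, the component of $G[\hat y]$ in $e^{r\theta}R_0$ is thus $G[e^\theta f]$. Hence $G[e^\theta f]=0$.

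For nonzero $g\in R_0$, let $\operatorname{ord}g$ be the least value of $\operatorname{Re}\alpha$ among its monomials $u^\alpha\log^ku$. This order is additive under multiplication. Put $\kappa=-1$ if $s$ is finite and $\kappa=1$ if $s=\infty$. Differentiation with respect to $z$ gives

$$\operatorname{ord}g'\ge\operatorname{ord}g+\kappa,\qquad \operatorname{ord}\theta'=\operatorname{ord}\theta+\kappa<\kappa .$$

By induction on $k$, $(e^\theta f)^{(k)}=e^\theta(\theta'^{\,k}f+\text{terms of higher order})$. Consequently

$$0=e^{-r\theta}G[e^\theta f]=G(1,1,\dots)\,\theta'^{\,j}f^r+\text{terms of higher order},$$

which forces $G(1,1,\dots)=0$. ■

### 3.2 The Simulation

Differentiation with respect to weights is a familiar way to produce polynomials (e.g. Mhaskar, 1996). The point of the next lemma is that a single dimension controls the number of rules.

**Lemma 7** *Let $\mu$ agree with an analytic function $y$ on an open interval $J$. Suppose that $G[y]=0$ implies $G(1,1,\dots)=0$ for all forms of type $(r,j)$, and that the functions $G[y]$ of this type span a space of dimension at most $N$. Then for every $w$, the power $(w\cdot x)^j$ is a uniform limit of FNs with $(j+1)N$ rules.*

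**Proof.** For $z\in J$ consider the polynomial

$$A_z(x)=\frac1{j!}\,\partial_a^j\prod_{i=1}^r y(z+aw_ix_i)\Big|_{a=0}=\sum_{k_1+\dots+k_r=j}\ \prod_{i=1}^r y^{(k_i)}(z)\frac{(w_ix_i)^{k_i}}{k_i!}.$$

By finite differences in $a$, it is a uniform limit of FNs with $j+1$ rules.

For a linear functional $\ell$ on polynomials, $z\mapsto\ell(A_z)$ equals $G_\ell[y]$ for a form $G_\ell$ of type $(r,j)$. The multinomial theorem gives $G_\ell(1,1,\dots)=\ell((w\cdot x)^j)/j!$.

It follows first that $V=\operatorname{span}\{A_z:z\in J\}$ has dimension at most $N$. It follows next that every functional vanishing on $V$ vanishes on $(w\cdot x)^j$. So this power lies in $V$ and is a combination of at most $N$ of the $A_z$. ■

**Theorem 8** *Let $\mu$ be an irregular admissible shape, and let $m$ be the order of an operator annihilating one of its non-Fuchsian pieces. Alternatively, let $\mu$ be the logistic function and $m=1$. Then for every $\varepsilon>0$, every neuron $\Psi(w\cdot x+w_0)$ is within $\varepsilon$ of an FN with at most*

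$$C\,r^{m-1}\,(1+\|w\|_1/\varepsilon)^3$$

*rules, where $C$ depends only on $\mu$ and $\Psi$. The same holds for normalized systems with constant $\beta_j$ and $\gamma_j=1$.*

**Proof.** Let $y$ be the piece, and let the coefficients of its operator have degree at most $D$. Induction on $k$ gives

$$y^{(k)}=p_m^{-k}\sum_{l<m}c_{kl}\,y^{(l)}$$

with polynomials $c_{kl}$ of degree at most $kD$. For $G$ of type $(r,j)$, the function $p_m^jG[y]$ is therefore a homogeneous polynomial of degree $r$ in $y,\dots,y^{(m-1)}$, whose coefficients are polynomials of degree at most $jD$. By Lemma 6, Lemma 7 applies with $N=(jD+1)(r+1)^{m-1}$.

For the logistic function, $y^{(k)}=yR_k(y)$ with a polynomial $R_k$ of degree $k$ and $R_k(0)=1$. So $G[y]/y^r$ is a polynomial in $y$ of degree at most $j$ with constant term $G(1,1,\dots)$. Lemma 7 applies with $N=j+1$.

By Jackson's theorem, the neuron is within $\varepsilon/2$ of a polynomial in $w\cdot x$ of degree $k\le C(1+\|w\|_1/\varepsilon)$. Summing $(j+1)N$ over $j\le k$ gives the stated number of rules.

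As the step of the finite differences tends to zero, each rule used tends uniformly to a constant $y(z)^r$. This constant is positive, since $y$ is nonnegative and strictly monotone on an open interval. Thus the sum of the rules tends uniformly to a positive constant, which can be absorbed into the $\beta_j$. This proves the normalized case. ■

## 4 Fuzzy Networks with Fuchsian Membership Functions

### 4.1 A Rank Defect

For $a\ne0$, the substitution $z=at+b$ turns $L$ into $L_{a,b}=\sum_k a^{m-k}p_k(at+b)\partial^k$.

**Definition 9** *Fix an integer $K$ and a finite list of Fuchsian operators that contains $\partial^2$. The associated* Fuchsian class *$\mathcal M$ consists of the bounded real functions $v$ on $[-1,1]$ with the following property. After at most $K$ points are removed from $(-1,1)$, on each remaining interval $v$ is smooth and is annihilated by some $L_{a,b}$ with $L$ in the list. A* product from $\mathcal M$ *is a function $\prod_iv_i(x_i)$ with all $v_i\in\mathcal M$.*

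Such a class is closed under scalar multiples and under affine substitutions that map $[-1,1]$ into itself. For finitely many Fuchsian shapes $\mu$, all the functions $\mu(at+b)$ lie in one Fuchsian class. So do all piecewise polynomials with a bounded degree and a bounded number of pieces.

Let $H$ be the complex space $L^2([-1,1],dt/2)$, and let $e_\omega(t)=e^{i\omega t}$.

**Lemma 10** *Let $\mathcal M$ be a Fuchsian class and let $\omega\neq0$ be real. There are an integer $d$ and a linear map $M:H\to\mathbb C^{d\times d}$ such that $M(e_\omega)$ is invertible and $M(v)$ is singular for every $v\in\mathcal M$. The entries of $M$ are inner products with functions in $C_c^\infty(-1,1)$.*

**Proof.** *Step 1: no limit of the operators annihilates $e_\omega$.* Fix $L$ in the list, of order $m$ and with coefficients of degree at most $D$. Let $\mathcal L$ be the vector space of all expressions $\sum_{k\le m}c_k(t)\partial^k$ with $\deg c_k\le D$. In its projective space, let $\mathcal C$ be the closure of the set of all $L_{a,b}$ with complex $a\ne0$ and $b$. This set is constructible, so its Euclidean closure $\mathcal C$ is a projective algebraic set (Mumford, 1976, Chapter 2).

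Each $L_{a,b}$ satisfies (2.1) with the same constant $C$ and with $(\Sigma-b)/a$ in place of $\Sigma$. Take a sequence of them converging projectively to $\Lambda=\sum c_k\partial^k\ne0$. Along a subsequence, the points of $(\Sigma-b)/a$ converge on the Riemann sphere. Let $\Sigma'$ consist of $0$ and their finite limits. Then

$$|c_{m-k}(t)|\le C|c_m(t)|\operatorname{dist}(t,\Sigma')^{-k}\qquad(t\notin\Sigma',\ 1\le k\le m).$$

Hence $c_m\ne0$, and $c_{m-k}/c_m\to0$ at infinity. So $e^{-i\omega t}\Lambda e_\omega=\sum_kc_k(t)(i\omega)^k$ is a nonzero polynomial of degree at most $D$.

*Step 2: a separating polynomial.* Let $J\subset(-1,1)$ be an open interval and let $\chi\in C_c^\infty(J)$ be nonnegative and nonzero. For $v\in H$ define a linear map $Y(v):\mathcal L\to\mathbb C^{D+1}$ by

$$Y(v)\Lambda=\Big(\int\chi(t)\,t^l e^{-i\omega t}\,(\Lambda v)(t)\,dt\Big)_{0\le l\le D},$$

with derivatives in the sense of distributions. Its entries are inner products of $v$ with functions in $C_c^\infty(J)$.

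Let $Z$ be the set of linear maps $\mathcal L\to\mathbb C^{D+1}$ whose kernel contains a point of $\mathcal C$. Projection along a projective factor preserves algebraic sets (the main theorem of elimination theory; Mumford, 1976, Chapter 2). So $Z$ is an algebraic cone.

A nonzero polynomial of degree at most $D$ cannot be orthogonal to all of $1,\dots,t^D$ for the weight $\chi$. Step 1 therefore gives $Y(e_\omega)\notin Z$. Hence some homogeneous polynomial $G_{L,J}$ vanishes on $Z$ but not at $Y(e_\omega)$. In particular $G_{L,J}(Y(v))=0$ whenever some $L_{a,b}$ annihilates $v$ on $J$.

Multiply these polynomials over all $L$ in the list and over $K+1$ disjoint intervals $J$. For each $v\in\mathcal M$, one of the intervals contains no exceptional point. We obtain a homogeneous polynomial $G(\ell_1(v),\dots,\ell_N(v))$ in finitely many functionals that vanishes on $\mathcal M$ but not at $e_\omega$.

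*Step 3: linearization.* Every polynomial is the determinant of a matrix with affine entries (Valiant, 1979). Write $G(\xi)=\det(A_0+\sum\xi_iA_i)$ with matrices of size $d>\deg G$. Choose a linear combination $\ell_0$ of the $\ell_i$ with $\ell_0(e_\omega)=1$, and put $M(v)=\sum_{i=0}^N\ell_i(v)A_i$. By homogeneity,

$$\det M(v)=\ell_0(v)^{d-\deg G}\,G(\ell_1(v),\dots,\ell_N(v)),$$

which proves the lemma. ■

### 4.2 From Rank to Correlation

Let $M:H\to\mathbb C^{d\times d}$ be bounded and linear, where matrices carry the Frobenius norm. Let $h\in H^{\otimes n}$, $I\subset\{1,\dots,n\}$ and $\varphi\in H$. Applying $M$ in the variables of $I$ and $\langle\cdot,\varphi\rangle$ in all other variables turns $h$ into a square matrix $M_{I,\varphi}(h)$ of size $d^{|I|}$.

The next proof combines the trace estimate used by Zhu and Ren (2027) with the local filtering idea of Bennett et al. (1996). Filtering removes any need for $M$ to be close to an isometry.

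**Lemma 11** *Let $u\in H$ be a unit vector with $M(u)$ invertible, and put $\tau=d/\|M(u)^{-1}M\|^2\in(0,1]$. If $\operatorname{rank}M_{I,\varphi}(h)\le R\varrho^{|I|}$ for all $I$ and $\varphi$, then*

$$|\langle h,u^{\otimes n}\rangle|^2\le R\,\big(1-\tau+\tau\varrho/d\big)^n\,\|h\|^2 .$$

**Proof.** Replacing $M$ by $M(u)^{-1}M$ changes no rank, so assume that $M(u)$ is the identity matrix. Then $U=\sqrt{\tau/d}\,M$ has norm one. Put $V=(1-U^*U)^{1/2}$. The map $v\mapsto(Uv,Vv)$ is an isometry, and $\|Vu\|^2=1-\tau$.

Let $h_I$ result from applying $U$ to $h$ in the variables of $I$ and $V$ in the others. Then $\sum_I\|h_I\|^2=\|h\|^2$. Let $A_I$ be the matrix obtained from $h_I$ by taking the inner product with $Vu$ in each variable outside $I$. The isometry gives

$$\langle h,u^{\otimes n}\rangle=\sum_I(\tau/d)^{|I|/2}\operatorname{tr}A_I .$$

The matrix $A_I$ is a scalar multiple of $M_{I,V^2u}(h)$, and $\|A_I\|\le(1-\tau)^{(n-|I|)/2}\|h_I\|$. Use $|\operatorname{tr}A|\le\sqrt{\operatorname{rank}A}\,\|A\|$ and then the Cauchy–Schwarz inequality:

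$$|\langle h,u^{\otimes n}\rangle|^2\le R\,\|h\|^2\sum_I(\tau\varrho/d)^{|I|}(1-\tau)^{n-|I|}.$$

The binomial theorem finishes the proof. ■

To cover normalized systems later, we allow a weight. Call $Q$ *$k$-local* if it is a finite sum of nonnegative bounded Borel functions, each depending on at most $k$ variables. For FNs only $Q=1$ is needed.

**Lemma 12** *Let $\mathcal M$ be a Fuchsian class and let $\Omega\subset\mathbb R\setminus\{0\}$ be compact. There are $c,C>0$ with the following property. If $P$ is a sum of $q$ products from $\mathcal M$ on $[-1,1]^n$, $Q$ is $k$-local and $|P|\le Q$, then*

$$|E[Pe^{-i\omega S}]|\le\sqrt q\;C^ke^{-cn}\,E[Q]\qquad(\omega\in\Omega).$$

**Proof.** By compactness it suffices to treat $\omega$ near one point $\omega_0\in\Omega$. Take $M$ from Lemma 10 for $\omega_0$. In a neighborhood of $\omega_0$ the inverses $M(e_\omega)^{-1}$ are bounded. So the number $\tau$ of Lemma 11, for $u=e_\omega$, is bounded below there.

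Let $H_0$ be the span of the test functions that define $M$, and let $T$ be the orthogonal projection onto $H_0+\mathbb Ce_\omega$. Then $MT=M$ and $Te_\omega=e_\omega$. Thus $h=T^{\otimes n}P$ is a sum of $q$ products of factors on which $M$ is singular. Lemma 11 with $R=q$ and $\varrho=d-1$ gives

$$|E[Pe^{-i\omega S}]|=|\langle h,e_\omega^{\otimes n}\rangle|\le\sqrt q\,e^{-cn}\|h\|.$$

It remains to bound $\|h\|$. All functions in $H_0$ vanish on a fixed neighborhood of the endpoints, so the distance from $e_\omega$ to $H_0$ is bounded below. The range of $T$ therefore has an orthonormal basis that is bounded uniformly in $\omega$. Hence the kernel of $T$ satisfies $\|T(\cdot,t)\|\le C$ for all $t$, with $C\ge1$.

Write $Q=\sum Q_j$ as in the definition of $k$-local, and put $P_j=PQ_j/Q$, with value $0$ where $Q=0$. Then $P=\sum P_j$ and $|P_j|\le Q_j$. Apply Minkowski's integral inequality in the variables of $Q_j$, and use $\|T\|\le1$ in the other variables. This gives $\|T^{\otimes n}P_j\|\le C^kE[Q_j]$. Summation over $j$ completes the proof. ■

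### 4.3 The Rule Count

**Proposition 13** *Let $\mathcal M$ be a Fuchsian class, $\Psi$ a sigmoid and $0<\varepsilon<1/2$. There are $\eta,c>0$ such that the following holds for all large $n$, with $k=\lfloor\eta n/\log n\rfloor$. If $P$ is a sum of $q$ products from $\mathcal M$, $Q$ is $k$-local with $E[Q]>0$, and*

$$|P-\Psi(S)\,Q|\le\varepsilon Q\quad\text{on }[-1,1]^n,\tag{4.1}$$

*then $q\ge e^{cn}$.*

**Proof.** *Step 1: a test function.* The function $\frac12(1_{[A,A+1]}-1_{[-A-1,-A]})$ has integral zero and $L^1$ norm one. Its integral against $\Psi$ tends to $1/2$ as $A\to\infty$. Functions whose Fourier transform has compact support avoiding $0$ are dense among the $L^1$ functions of integral zero (Rudin, 1962, Section 2.6). So there are a real continuous function $W$ and a number $b>0$ with

$$\|W\|_1\le1,\qquad\int W\Psi>\varepsilon,\qquad\operatorname{supp}\widehat W\subset\{2b\le|\omega|\le1/b\}.$$

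Put $\eta=b/40$ and $\Omega=\{b\le|\omega|\le b+1/b\}$.

*Step 2: the law of $S$ under the weight $Q$.* Scale $P$ and $Q$ so that $E[Q]=1$. Let $\rho$ be the density of $S$ when the uniform measure is weighted by $Q$. Let $f$ be the density of a sum of $n-k$ independent uniform variables on $[-1,1]$. Since $Q$ is $k$-local, $\rho=f*\nu$ for a probability measure $\nu$ on $[-k,k]$.

The function $f$ is even, log-concave and at most $1$. We have $\sqrt n\ll k\ll n$, and the summands have variance $1/3$. Cramér's theorem on moderate deviations (Feller, 1971, XVI.7) gives $\log\int_{4k}^\infty f\sim-24k^2/n$. As $f$ decreases on $[0,n]$ and vanishes beyond $n$, it follows that $f(4k)\ge e^{-25k^2/n}$ for large $n$.

Concavity of $\log f$ now gives $|(\log f)'|\le\alpha$ on $[-2k,2k]$, where $\alpha=13k/n$. For $|y|\le k$ we conclude that $f(y-s)\le e^{\alpha|s|}f(y)$ for all $s$, and that $f(y-s)\ge e^{-\alpha|s|}f(y)$ for $|s|\le k$. Integration against $\nu$ yields

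$$\rho(0)\ge e^{-25k^2/n},\qquad \frac{\rho(s)}{\rho(0)}\le e^{\alpha|s|}\ \ (s\in\mathbb R),\qquad\frac{\rho(s)}{\rho(0)}\ge e^{-\alpha|s|}\ \ (|s|\le k).\tag{4.2}$$

*Step 3: damping the growth of $\rho$.* With $\operatorname{sinc}t=\sin t/t$, put

$$B_n(s)=\prod_{j=1}^n\operatorname{sinc}(e\alpha s/j).$$

This is the characteristic function of a random variable bounded by $e\alpha(1+\log n)$, which is at most $b$ for large $n$. So $W_n=WB_n$ has a Fourier transform supported in $\Omega$ and bounded by $1$.

Each factor with $j\le\alpha|s|$ has modulus at most $1/e$. Hence $|B_n(s)|\le e^{1-\alpha|s|}$ for $|s|\le n$. Since $\rho$ vanishes outside $[-n,n]$, (4.2) gives $|B_n|\rho/\rho(0)\le e$ everywhere. Moreover $\alpha\to0$ and $\sum j^{-2}<\infty$, so $B_n\rho/\rho(0)\to1$ pointwise, uniformly in $Q$. By (4.1) and dominated convergence,

$$E[PW_n(S)]\ge\int\big(W_n\Psi-\varepsilon|W_n|\big)\rho=\rho(0)\Big(\int W\Psi-\varepsilon\|W\|_1+o(1)\Big)\ge e^{-o(n)}.$$

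*Step 4: comparison.* By (4.1), $|P|\le(1+\sup|\Psi|)Q$. Fourier inversion of $W_n$ and Lemma 12 give

$$|E[PW_n(S)]|\le C\sqrt q\,C^ke^{-cn}.$$

Since $k=o(n)$, the two estimates imply $\sqrt q\ge e^{cn-o(n)}$. ■

The exponential order is also sufficient, by a standard sparse grid construction.

**Lemma 14** *For every admissible $\mu$, sigmoid $\Psi$ and $\varepsilon>0$, some FN with at most $e^{Cr}$ rules is within $\varepsilon$ of $\Psi(S)$.*

**Proof.** By reflection and Jackson's theorem, $\Psi$ on $[-r,r]$ is within $\varepsilon/2$ of a trigonometric polynomial of period $4r$. This polynomial has $O(r)$ terms, bounded frequencies and bounded coefficients. It therefore suffices to approximate $e^{i\omega S}$, for $|\omega|\le C$, within $e^{-Ar}$ for a large constant $A$, and then to take real parts.

In one variable, $e_\omega$ is within $C/N$ of a combination of $N$ functions $\mu(at+b)$. To see this, distinguish two cases.

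- If some piece is not a polynomial, it has a point at which no derivative vanishes. Finite differences there give every polynomial of degree below $N$ as a limit of $N$-term combinations.
- If all pieces are polynomials, the leftmost piece is a constant $\gamma$. Rescale $\mu-\gamma$ at the first breakpoint after which it is not identically zero. This gives the truncated powers $(t-s)_+^l$ of one fixed degree $l\ge0$ as limits of two-term combinations. Splines with equally spaced knots then give the rate.

Hence $e_\omega=\sum_{l\ge0}d_l$, where $\sup|d_l|\le C2^{-l}$ and $d_l$ has at most $C2^l$ terms. Expand $\prod_i e_\omega(x_i)$ and keep the products with $l_1+\dots+l_r\le Br$. The discarded products add up to at most $C^r2^{-Br/2}$ in modulus. The retained ones contain at most $C^r2^{2Br}$ rules. A large constant $B$ gives the claim. ■

**Theorem 15 (Dichotomy)** *Let $\mu$ be admissible, $\Psi$ a sigmoid and $0<\varepsilon<1/2$. Let $q(r)$ be the least number of rules of an FN with shape $\mu$ that is within $\varepsilon$ of $\Psi(x_1+\dots+x_r)$ on $[-1,1]^r$.*

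- *α) If $\mu$ is Fuchsian, then $e^{cr}\le q(r)\le e^{Cr}$ for all large $r$. The lower bound holds for sums of products from any fixed Fuchsian class.*
- *β) If $\mu$ is irregular, then $q(r)$ is bounded by a polynomial in $r$.*

**Proof.** Part α) is Proposition 13 with $Q=1$, together with Lemma 14. Part β) is Theorem 8. ■

## 5 Other Fuzzy Logic Systems

### 5.1 Normalized Systems

Division can be a strong resource. Two normalized Gaussian rules reproduce the logistic function of $w\cdot x$ exactly, for every $w$. We show that it does not rescue a Fuchsian shape. On a small random box the denominator turns out to be almost $k$-local.

**Lemma 16** *For a Fuchsian admissible shape $\mu$ there is a finite set $\Sigma\subset\mathbb C$, containing the breakpoints, such that $|\mu'(t)|\le C\mu(t)/\operatorname{dist}(t,\Sigma)$ for real $t\notin\Sigma$.*

**Proof.** Let $\Sigma$ consist of the breakpoints and the sets in (2.1) for all pieces. Put $\delta=\operatorname{dist}(t,\Sigma)$. By monotonicity, $0\le\mu\le\mu(t)$ on one of the intervals $[t-\delta/2,t]$ and $[t,t+\delta/2]$.

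Rescale that interval to length one, and call the resulting function $y$. By (2.1), $\|y^{(m)}\|_\infty\le C\sum_{l<m}\|y^{(l)}\|_\infty$. Insert the interpolation inequalities

$$\|y^{(l)}\|_\infty\le\vartheta\|y^{(m)}\|_\infty+C_\vartheta\|y\|_\infty\qquad(l<m)$$

with a small $\vartheta$. They bound first $\|y^{(m)}\|_\infty$, and then $\|y'\|_\infty$, by $C\|y\|_\infty=C\mu(t)$. Undoing the scaling gives the lemma. ■

**Theorem 17** *Let $\mu$ be a Fuchsian admissible shape, $\mathcal M$ a Fuchsian class, $\Psi$ a sigmoid and $0<\varepsilon<1/2$. Let $P$ be a sum of $q$ products from $\mathcal M$. Let $Q>0$ be a combination of $q$ rules of shape $\mu$ with nonnegative coefficients. If $P/Q$ is within $\varepsilon$ of $\Psi(r^2S)$ on $[-1,1]^r$ and $r$ is large, then $q\ge e^{cr}$.*

*In particular, a normalized system with shape $\mu$ needs at least $e^{cr}$ rules for this neuron.*

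**Proof.** Put $n=\lfloor r/2\rfloor$ and fix $\varepsilon'\in(\varepsilon,1/2)$. Take $\eta$ and $k$ from Proposition 13 for $\varepsilon'$. Choose $z$ uniformly in $[-1/2,1/2]^n$. For $t\in[-1,1]^n$ substitute

$$x_i=z_i+t_i/r^2,\qquad x_{n+i}=-z_i\qquad(1\le i\le n),$$

and $x_r=0$ if $r$ is odd. The target becomes $\Psi(t_1+\dots+t_n)$, and $P$ remains a sum of $q$ products from $\mathcal M$.

Consider a factor $\mu(ax_i+b)$, with $i\le n$, in a rule of $Q$. Call it *bad* if $a\ne0$ and $\operatorname{dist}(az_i+b,\Sigma)\le|a|r^{-1/2}$. This event has probability at most $Cr^{-1/2}$, independently for different $i$. For large $r$, the probability that a given rule has at least $k$ bad factors is at most

$$\binom nk(Cr^{-1/2})^k\le r^{-k/3}\le e^{-\eta n/4}.$$

If $q\ge e^{\eta n/4}$, there is nothing to prove. Otherwise we can fix $z$ so that every rule of $Q$ has fewer than $k$ bad factors.

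By Lemma 16 and Gronwall's inequality, a factor that is not bad equals $\mu(az_i+b)\exp(O(r^{-3/2}))$ for all $t_i\in[-1,1]$. Replace each such factor by the constant $\mu(az_i+b)$. This turns $Q$ into a $k$-local function $\widetilde Q>0$ with $Q=(1+O(r^{-1/2}))\widetilde Q$. For large $r$ we obtain

$$|P-\Psi(t_1+\dots+t_n)\widetilde Q|\le\varepsilon'\widetilde Q,$$

and Proposition 13 applies.

For the last statement, note that the pieces of $t\mu(t)$ also solve Fuchsian equations. Each $x_i\mu(ax_i+b)$ is therefore a sum of two members of one fixed Fuchsian class. The numerator of a normalized system with $q$ rules is then a sum of at most $(2r+1)q$ products from that class. ■

### 5.2 Minimum Inference

A *minimum rule* is a function $\min_iv_i(x_i)$. Here the $v_i:[-1,1]\to[0,1]$ are arbitrary unimodal functions, meaning that all sets $\{v_i\ge\theta\}$ are intervals. They may differ from rule to rule, and no smoothness is assumed.

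**Corollary 18** *Let $\Psi$ be a sigmoid, $0<\varepsilon<1/2$ and $r$ large. A linear combination of minimum rules within $\varepsilon$ of $\Psi(S)$ has at least $e^{cr}$ rules. So does a normalized system of minimum rules within $\varepsilon$ of $\Psi(r^2S)$.*

**Proof.** Let $\bar x$ result from rounding each coordinate of $x$ down to a multiple of $r^{-4}$. Evaluating the system at $\bar x$ increases its error by $O(1/r)$, because $\Psi$ is Lipschitz.

Consider one rule. Let $\theta_1<\theta_2<\cdots$ be the $O(r^5)$ positive values that its functions $v_i$ take on the grid, and put $\theta_0=0$. Then

$$\min_iv_i(\bar x_i)=\sum_l(\theta_l-\theta_{l-1})\prod_i1\{v_i(\bar x_i)\ge\theta_l\}.$$

This is a nonnegative combination of product rules with the Fuchsian shape $1_{[0,1)}$. After multiplication by an affine function of $\bar x$, it is still a linear combination of polynomially many such rules. Theorems 15 and 17 give the two bounds. ■

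## 6 Hybrid Networks

A hybrid network in the sense of Wegmann (2000, Section 4.3) adds neural nodes and product nodes. On the polynomial side of the dichotomy, neural nodes of moderate weight save at most a polynomial factor.

**Corollary 19** *Let $\mu$ and $m$ be as in Theorem 8. Consider a hybrid network with $q$ nodes, each a neuron with sigmoid $\Psi$ or a product rule of shape $\mu$. Suppose that every neuron has $\|w\|_1\le\Delta$, and that the output weights of the neurons have absolute sum at most $\Delta$. Then the network is within $\varepsilon$ of an FN with at most $Cq\,r^{m-1}(1+\Delta^2/\varepsilon)^3$ rules.*

**Proof.** Apply Theorem 8 to each neuron with error $\varepsilon/\Delta$. ■

This includes the logistic networks that Wegmann fits to option prices. On the Fuchsian side, a hybrid can be exponentially smaller than both pure types at once. Wegmann's definition of a hybrid node admits any continuous nonconstant transfer function. We take $\sigma(t)=\max(-1,\min(1,t))$.

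**Theorem 20** *Let $0<\varepsilon<1$, let $\mathcal M$ be a Fuchsian class, and consider the hybrid network with two nodes*

$$f(x)=\sigma(x_1+\dots+x_r)+\prod_{i=1}^r\sigma(r^2x_i).$$

*For all large $r$:*

- *α) every sum of products from $\mathcal M$ within $\varepsilon$ of $f$ has at least $e^{cr}$ terms;*
- *β) every NN within $\varepsilon$ of $f$ has at least $e^{cr}$ nodes, whatever its activations and weights.*

**Proof.** α) Enlarge $\mathcal M$ so that $K\ge2$. It then contains $\sigma(r^2t)$. Subtract the product node from the approximant, add $1$ and divide by $2$. This gives a sum of $q+2$ products within $\varepsilon/2$ of $\Psi(S)$, where $\Psi=(1+\sigma)/2$. Theorem 15 applies.

β) This half is a variant of the derivative test of Zhu and Ren (2027). Subtracting the neural node gives an NN $h$ with $q+1$ nodes that is within $\varepsilon$ of the product node. For $u=\operatorname{sign}\in H$ we have

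$$\|h\|\le2,\qquad\langle h,u^{\otimes r}\rangle\ge\big(1-1/(2r^2)\big)^r-\varepsilon\ge c .$$

Choose an even $\chi\in C_c^\infty(-1,1)$ with $\chi(0)\neq0$, and put $M(v)=\big(\int v\,\chi^{(a+b)}\big)_{a,b\in\{0,1\}}$. The matrix $M(u)$ has zero diagonal and off-diagonal entries $-2\chi(0)$, so it is invertible.

Integrating some variables of a ridge function against $\bar\varphi$ leaves a ridge function $g(w\cdot x)$ of the remaining variables, with $g$ locally bounded. If $g$ is smooth, integration by parts shows that its image under $M^{\otimes I}$ has entries

$$c_{|a|+|b|}\,w^aw^b\qquad(a,b\in\{0,1\}^I).$$

Grouping the rows by $|a|$ shows that this matrix has rank at most $r+1$. The bound extends to all $g$ by local approximation in $L^1$.

Lemma 11 with $d=2$, $\varrho=1$ and $R=(q+1)(r+1)$ now gives $c^2\le4(q+1)(r+1)(1-\tau/2)^r$. ■

The product node of $f$ takes both signs, but it can be written with membership values in $[0,1]$. The expression $\prod_i\big(\lambda+(1-\lambda)\Psi(r^2x_i)\big)$, with $\Psi=(1+\sigma)/2$, is a polynomial of degree at most $r$ in $\lambda$. At $\lambda=-1$ it equals the product node. Interpolation at $r+1$ values $\lambda\in[0,1]$ therefore expresses that node through $r+1$ rules with monotone piecewise linear membership functions.

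## 7 Summary and Conclusion

For admissible membership functions, product rules simulate neurons at polynomial cost exactly when some piece of the shape solves no Fuchsian equation. For triangles, trapezoids, splines and bells with a fixed rational exponent, rule explosion occurs already for one neuron. Free placement of rules, large coefficients, normalization and affine consequents do not prevent it. Under minimum inference it occurs for every unimodal shape. Together with the lower bound in the other direction, this confirms the idea behind hybrid networks in a precise form: two nodes of different kinds can do the work of exponentially many nodes of either kind.

The results concern uniform error, and the polynomial simulations are not numerically stable. The lower bound for normalized systems uses weights $r^2$; we do not determine the order for unit weights. Our lower bounds for product rules also do not cover shapes that are not holonomic, such as the bell with an irrational exponent. The condition on forms in Lemma 7 is a natural candidate for the dividing line among shapes that solve nonlinear algebraic differential equations.
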